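\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Each Pass Takes a Square Root of the Regret:\\ Small-Memory Binary Integer Linear Programming in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online algorithm can serve as a one-pass solver for a binary integer linear program (LP) whose $n$ columns are randomly permuted. With bounded data and capacities proportional to $n$, its worst-case regret is of order $\sqrt n$. We determine what further passes over the same order can achieve with small memory. For $m$ constraints, we give a $K$-pass algorithm whose memory and time per column are polynomial in $m$, $\log n$ and the bit length of an entry. With high probability it writes a feasible binary solution with regret $\widetilde O\big(m^2(n/m^2)^{1/2^K}\big)$. Coefficients may have either sign, and no non-degeneracy is assumed. For arbitrary rewards, constraint entries in $[-1,1]$ and $K\ge2$, the solution is $(1-\epsilon)$-optimal once all capacities exceed $\widetilde O\big(m^2\epsilon^{-1-1/(2^K-1)}\big)$. Thus the familiar $\epsilon^{-2}$ of online LP becomes $\epsilon^{-4/3}$ with two passes and $\epsilon^{-8/7}$ with three. For every fixed $K$, the exponents of $n$ and $\epsilon$ are optimal among algorithms with $n^{o(1)}$ bits of memory and write-only output, already for one constraint. In adversarial order, such algorithms have regret $n^{1-o(1)}$. The upper bound extends, with constant success probability, to multi-dimensional integer LPs.
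\end{abstract}

\section{Introduction}

We study how well a binary integer linear program
\begin{align}
\tag{ILP}\label{ILP}\max\ \ & r^\top x\\
\text{s.t. }\ & Ax\le b,\qquad x\in\{0,1\}^n,\nonumber
\end{align}
can be solved by reading its columns $(r_j,a_j)\in\R^{1+m}$ a few times without storing them. Li, Sun and Ye \cite{LSY} showed that one pass in random order already gives a useful answer. When the data are bounded and $b$ is proportional to $n$, their dual subgradient method has expected optimality gap (regret) and constraint violation $\widetilde O(m\sqrt n)$. Here and below, $\widetilde O$ hides powers of $\log n$.

A decision maker who is truly online cannot improve on $\sqrt n$ in the worst case. A solver, however, may read the file again. We show that with $K$ passes and small memory the optimal regret in that regime is
\[
n^{1/2^K+o(1)}\qquad\text{for every fixed $K$ and $m$.}
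\]
The upper bound is Theorem \ref{thm:upper}, and the lower bound is Theorem \ref{thm:lower}.

For \textbf{integer LP}, this identifies the number of passes needed to reach a given accuracy. With $m$ fixed and polylogarithmic memory, $(1+o(1))\log_2\log n$ passes are necessary and sufficient for a feasible binary solution with polylogarithmic gap. Computing a good dual price would not be enough for this purpose. If many columns satisfy $r_j=a_j^\top p^*$, then even an exactly optimal price $p^*$ does not say which of them to accept. Our last pass resolves such ties and near-ties by repeatedly correcting its own resource consumption.

For \textbf{online LP}, the result measures the value of a preview from which only a short summary is kept. A one-pass algorithm needs capacity of order $\epsilon^{-2}$ to be $(1-\epsilon)$-competitive, whatever its memory \cite{Kle,AWY}. We show that $K-1$ previews lower this to $\epsilon^{-1-1/(2^K-1)}$, at the price of a factor $O(m^2\log^5n)$. This form of the result needs neither bounded rewards nor capacities that grow linearly with $n$.

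\subsection{Related Literature}

The closest work on solving LPs by online methods is that of Gao, Ge, Sun and Ye \cite{GGSY}. They run the algorithm of \cite{LSY} on $K$ copies of each column and obtain a fractional solution with gap and violation $\widetilde O(m/K+\sqrt{mn/K})$. The exponent of $n$ stays at $1/2$. Multi-pass algorithms for LPs in adversarial order appear in \cite{AKZ,BKS}. Their memory or their number of passes is polynomial in $n$ at the accuracy considered here.

For one pass over a packing LP in random order, capacity $\Theta(\epsilon^{-2}\log m)$ is necessary and sufficient \cite{AWY,KRTV,GM,AD}. Regret below $\sqrt n$ is known for i.i.d.\ input under further conditions, such as non-degeneracy or finite support \cite{LY}, and recently also for first-order methods \cite{Lyu,LZ}. Our guarantees hold for every data set.

When $m=1$ and all $a_j=1$, solving \eqref{ILP} amounts to selecting the $b$ largest numbers. Selection in random-order streams goes back to Munro and Paterson \cite{MP}. Guha and McGregor \cite{GuM} find an exact quantile in $O(\log\log n)$ passes with polylogarithmic memory, and this order is optimal \cite{CJP,CCM}. McGregor and Valiant \cite{MV} find a median with rank error $n^{1/3+o(1)}$ in one pass. Thresholding at that element gives two-pass regret $n^{1/3+o(1)}$, whereas the optimal exponent turns out to be $1/4$. These algorithms rely on the total order of the real line. From \cite{MV} we take the idea of moving a reference point and estimating from later data how the move affects data already discarded. Our lower bound adapts the reduction from tree pointer jumping of Chakrabarti, Cormode and McGregor \cite{CCM}, including their idea of hiding pointers in binomial fluctuations.

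The inner loop of our algorithm is the online Newton step \cite{HAK}, applied to linearized losses as in \cite{vEK}. Subtracting a reference subgradient, and estimating its mean by a telescoping sum, follow the variance reduction methods \cite{JZ,SARAH}. Correcting the budget on geometrically shrinking blocks is familiar from revenue management \cite{JK}. What we add is a way to control all of these errors by the dual gap alone, without smoothness or curvature, and in a form strong enough to yield primal feasibility.

\section{Integer Linear Program and Main Algorithm}

\subsection{Model and Performance Measures}

A \emph{$K$-pass algorithm with memory $M$} knows $n$ and $b$ and reads the sequence of columns $K$ times. It keeps at most $M$ bits between consecutive columns and may use random bits. It may write or overwrite $x_j$ only while reading column $j$, and it cannot read its output. Our algorithm writes each $x_j$ once, in the last pass. For $K=1$ this is the online LP problem, with the constraints imposed on the final solution.

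Let $R^*$ be the value of the LP relaxation of \eqref{ILP}, in which $x\in[0,1]^n$. The \emph{regret} of $x$ is $R^*-r^\top x$, which bounds its gap to the integer optimum. The \emph{constraint violation} is $v(x)=\|(Ax-b)^+\|_2$.

Times $t=1,\dots,Kn$ run through all passes. A subscript $t$ refers to the column read at time $t$, and a \emph{window} is a set of at most $n$ consecutive times. We write $\ell=\lceil\log_2n\rceil$. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Dual LP, Rules, and Anchors}

We describe the algorithm for \emph{normalized} instances, which satisfy
\begin{equation}\label{norm}
b=B\mathbf 1,\quad B\in\{1,\dots,n\},\quad |a_{ij}|\le1,\quad |r_j|\le4,\quad a_{ij},r_j\in\tfrac1n\mathbb Z,\quad R^*\le B .
\end{equation}
Section \ref{pf:upper} reduces the general case to this one. Put $d=b/n$.

An \emph{option} for column $j$ is a choice of bits $x\in\{0,1\}$ and $w\in\{0,1\}^m$. We identify it with the affine function
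\[
o(p)=x\,(r_j-a_j^\top p)-2w^\top p .
\]
The bit $x$ accepts the column, and $w_i$ discards two units of resource $i$. Define
\[
f_j(p)=\max_o o(p)=(r_j-a_j^\top p)^++2\sum_{i=1}^m(-p_i)^+,\qquad f(p)=d^\top p+\frac1n\sum_{j=1}^nf_j(p).
\]
For $p\ge0$, $nf$ is the usual dual objective. Raising a negative coordinate to zero cannot increase $f$, because $d_i+1\le2$. Hence $f^*:=\min_{\R^m}f=R^*/n$, and we can fix a minimizer $p^*\ge0$. Since $B\|p^*\|_1\le R^*$, we have $\|p^*\|_1\le1$. We work on the ball $\Pp=\{p:\|p\|_1\le3\}$ and write $\phi=f-f^*$. The purpose of the bits $w$ is to place $p^*$ well inside the domain.

A \emph{rule} $y$ assigns an option $y_j$ to every column. Its \emph{defect} and its \emph{Lagrangian} are
\[
h^y_j=f_j-y_j\ge0,\qquad h^y=\frac1n\sum_jh^y_j,\qquad \Lg^y(p)=d^\top p+\frac1n\sum_jy_j(p),
\]
so that $f=\Lg^y+h^y$. On $\Pp$ we have $|o|\le13$ and $h^y_j\le26$. We use three kinds of rules.
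\begin{itemize}
\item The \emph{zero rule} sets all bits to $0$.
\item The \emph{best response} to a price $q$ sets $x=I(r_j>a_j^\top q)$ and $w_i=I(q_i<0)$. Its defect is written $h^q$.
\item The \emph{majority} of $J=100\ell+1$ prices sets each bit by a majority vote of their best responses.
\end{itemize}
Let $\mathcal Y$ be the set of these rules, with prices taken from the grid $\Pp\cap n^{-4}\mathbb Z^m$.

\begin{definition}
Fix $\kappa\ge4$. A rule $y$ is an \emph{anchor of level $\lambda$} if $h^y(p)\le\kappa(\phi(p)+\lambda)$ for all $p\in\Pp$.
\end{definition}

An anchor is nearly a best response to every nearly optimal price at once. At such prices the differences $f_j-y_j$ have small variance. Most of the sampling noise is then carried by the affine function $\Lg^y$, whose gradient can be counted exactly with $m$ counters.

\subsection{Main Algorithm}

Algorithm \ref{alg:run} is the inner loop. It keeps the threshold decision of \cite{LSY} and changes the price update in two ways. The anchor's consumption is subtracted from the subgradient, and the step is preconditioned.

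\begin{algorithm}[ht]
\caption{Anchored Run}\label{alg:run}
\begin{algorithmic}[1]
\State Input: a window, re-indexed as $t=1,\dots,s$; a rule $y$; a vector $G$; a rate $\theta$
\State Initialize $p_1=0$, and let $H_0$ be the $m\times m$ identity matrix
\For{$t=1,\dots,s$}
\State Let $o_t$, with bits $(x_t,w_t)$, be the best response of the current column to $p_t$
\State Set $g_t=G+\nabla o_t-\nabla y_t$ and $H_t=H_{t-1}+g_tg_t^\top$
\State Project $p_t-\theta^{-1}H_t^{-1}g_t$ onto $\Pp$ in the norm $\|\cdot\|_{H_t}$
\State Round each coordinate toward zero to a multiple of $n^{-4}$, and call the result $p_{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

The outer algorithm uses absolute integer constants $C_0,\dots,C_4$, fixed in the proofs, and
\[
\Lambda=m\ell^2,\qquad \kappa=4(m+2)(10C_2+1),\qquad \theta_0=\frac1{C_0\kappa},\qquad \Gamma=C_3\ell^2\Lambda\kappa=\Theta(m^2\ell^4).
\]
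We assume $B\ge\Gamma$. Stage $i$ will produce an anchor $y^i$ of level $\lambda_i$, where
\[
\lambda_i=2^{-i}B/n,\qquad E_i=n\lambda_i/\Gamma .
\]
Let $i^*$ be the largest $i\ge0$ with $E_i\ge14\ell\,E_0^{2^{1-K}}$, or $0$ if there is none. Then $i^*\le\ell$ and $E_{i^*}\ge1$. Put
\begin{equation}\label{Delta}
\theta_1=\frac{\theta_0}{\ell\lceil\sqrt{E_{i^*}}\rceil},\qquad
\Delta=\Gamma\sqrt{E_{i^*}}\ \le\ \bar\Delta:=\sqrt{28\ell}\;\Gamma\,(B/\Gamma)^{2^{-K}} .
\end{equation}
Stage $i$ occupies the window $(t_i,\tau_i]$, where $t_1=0$ and
\begin{equation}\label{sched}
\tau_i=t_i+\Big\lceil\frac n{E_i}\Big\rceil,\qquad
t_i=\max_{1\le k<i}\Big(\tau_k+\Big\lceil\frac{nE_k}{E_k+E_i^2}\Big\rceil\Big)\quad(i\ge2).
\end{equation}
After stage $k$, a counter adds up $y^k_t-y^{k-1}_t$ over the next $n$ times, continuing into the following pass. At a time $T>\tau_i$, the estimate of $\Lg^{y^i}$ is
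\begin{equation}\label{est}
\widehat\Lg^{\,i}_T(p)=d^\top p+\sum_{k=1}^i\frac1{l_k}\sum_{t=\tau_k+1}^{\tau_k+l_k}\big(y^k_t(p)-y^{k-1}_t(p)\big),\qquad l_k=\min\{n,T-\tau_k\}.
\end{equation}
For $i=0$ it is $d^\top p$. The $k$-th term becomes exact when $l_k=n$.

The last pass is divided into blocks. With $y=y^{i^*}$, the \emph{surplus} after $k$ blocks is the affine function
\[
Z_k(p)=\sum_{t\text{ in blocks }1,\dots,k}\big(o_t(p)-y_t(p)+\Lg^y(p)-f^*\big).
\]
Only its gradient is used, so $f^*$ need not be known.

\begin{algorithm}[ht]
\caption{$K$-Pass Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State Let $y^0$ be the zero rule
\For{$i=1,\dots,i^*$}\Comment{passes $1,\dots,K-1$}
\State Run Algorithm \ref{alg:run} on $(t_i,\tau_i]$ with rule $y^{i-1}$, vector $\nabla\widehat\Lg^{\,i-1}_{t_i}$ and rate $\theta_0$
\State Let $y^i$ be the majority of its prices at $J$ independent uniform times, and start counter $i$
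\EndFor
\State Wait until time $(K-1)n$, and set $y=y^{i^*}$
\For{$k=1,2,\dots$ as long as $s_k:=\lfloor n/2^k\rfloor\ge C_4\Delta$}\Comment{pass $K$}
\State Set $G=\nabla\widehat\Lg^{\,i^*}_{(K-1)n}$ if $k=1$, and $G=\nabla\Lg^y+\nabla Z_{k-1}/s_k$ otherwise
\State Run Algorithm \ref{alg:run} on the next $s_k$ columns with $y$, $G$, $\theta_1$, and write its bits $x_t$
\EndFor
\State On the remaining columns, write the best response to the price $0$
\end{algorithmic}
\end{algorithm}

Lemma \ref{lem:sched} shows that the stages finish in time and that $\nabla\Lg^y$ is known exactly when the second block begins.

\section{Random Permutation Model}

\subsection{Assumption}

\begin{assumption}[Random Permutation]\label{ass}\leavevmode
\begin{itemize}
\item[(a)] The $n\ge2$ columns are fixed arbitrarily and then put in a uniformly random order. Every pass uses this same order.
\item[(b)] $|a_{ij}|\le1$ and $b_i\ge B\ge1$ for all $i,j$.
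\item[(c)] Every input number is written with at most $L$ binary digits.
\end{itemize}
\end{assumption}

The rewards are otherwise arbitrary, and general position is not required. Input that is i.i.d.\ is covered by conditioning on the multiset of columns.

\subsection{Algorithm Analyses}

Through Proposition \ref{prop}, the instance is normalized, $B\ge\Gamma$, and Assumption \ref{ass}(a) holds.

Later passes reuse the order that produced the anchors, so we need concentration that is uniform over everything the algorithm might remember. Call a run of Algorithm \ref{alg:run} \emph{admissible} if $s\le n/2$, $y\in\mathcal Y$, $\theta\in\{\theta_0,\theta_1\}$, and each coordinate of $G$ is a ratio of integers of absolute value at most $n^{\ell+6}$. All runs made by Algorithm \ref{alg:main} are admissible. Let $c_i$ be the centroid of the convex body $\{p\in\Pp:\phi(p)\le\lambda_i\}$.

\begin{lemma}\label{lem:conc}
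With probability at least $1-n^{-3}$ the order is \emph{regular}, meaning that both of the following hold.
\begin{itemize}
\item[(i)] For every $y\in\mathcal Y$, $p\in\Pp$ and window $\I$ of length $l$,
\[
\Big|\sum_{t\in\I}h^y_t(p)-l\,h^y(p)\Big|\le C\Big(\sqrt{\Lambda\min\{l,n-l\}\,h^y(p)}+\Lambda\Big).
\]
\item[(ii)] In every admissible run, let $(\xi_t,\bar\xi_t)$ be either $(h^y_t(p_t),h^y(p_t))$ or, for some $i\le\ell$, $(h^{p_t}_t(c_i),h^{p_t}(c_i))$. Then
\[
\Big|\sum_t(\xi_t-\bar\xi_t)\Big|\le C\Big(\theta\sum_t\bar\xi_t+\Lambda/\theta\Big).
\]
\end{itemize}
\end{lemma}
\begin{proof}See Section \ref{pf:conc}.\end{proof}

We measure errors against the dual gap $\phi$ rather than in a fixed norm. An affine function $\psi$ is \emph{$(\alpha,\delta)$-small} if
\[
\psi(p^*)\le\delta\qquad\text{and}\qquad-(\alpha\phi+\delta)\le\psi\le5(\alpha\phi+\delta)\quad\text{on }\Pp .
\]
The parameters add under sums and scale under positive multiples. The bound $|\psi|\le\alpha\phi+\delta$ implies $(\alpha,\delta)$-smallness.

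\begin{lemma}\label{lem:run}
There are absolute constants $C_1$ and $C_0\ge32C_1$, independent of $\kappa$, with the following property. Consider an admissible run on a regular order. Suppose that $y$ is an anchor of level $\lambda$ and that $G=\nabla(\Lg^y+\psi)$, where $\psi$ is $(1/4,\delta)$-small and $\delta\le1$. Put
\[
S=\sum_{t=1}^s\big(o_t-y_t+\Lg^y+\psi-f^*\big),\qquad \beta=\theta s(\kappa\lambda+\delta)+\Lambda/\theta .
\]
Then
\begin{itemize}
\item[(a)] $S$ is $(C_1\theta\kappa s,\ s\delta+C_1\beta)$-small;
\item[(b)] $\sum_th^{p_t}_t(u)\le C_1(s\phi(u)+s\delta+\beta)$ for all $u\in\Pp$.
\end{itemize}
\end{lemma}
\begin{proof}See Section \ref{pf:run}.\end{proof}

Part (a) is what makes primal recovery possible. A run receives a total error $s\psi$ and leaves an error $S$ of the same form. The component proportional to $\phi$ contracts, while the additive component is multiplied only by $1+C_1\theta$. The error can therefore be handed on through $\log n$ shrinking blocks.

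The next three lemmas concern the first $K-1$ passes.

\begin{lemma}\label{lem:est}
Suppose that the order is regular and that $y^0,\dots,y^i$ are anchors of levels $\lambda_0,\dots,\lambda_i$. Let $1\le E\le E_i$, and suppose that $T-\tau_k\ge nE_k/(E_k+E^2)$ for $1\le k\le i$. Then
\[
|\widehat\Lg^{\,i}_T-\Lg^{y^i}|\le\phi/32+\Gamma E/n\quad\text{on }\Pp .
\]
\end{lemma}

\begin{lemma}\label{lem:anchor}
Given a regular order, with probability at least $1-n^{-3}$, $y^i$ is an anchor of level $\lambda_i$ for every $i\le i^*$.
\end{lemma}

\begin{lemma}\label{lem:sched}
For $1\le k\le i^*$, we have $(K-1)n-\tau_k\ge nE_k/(E_k+E_{i^*})\ge n/2$.
\end{lemma}
\begin{proof}[Proofs]See Sections \ref{pf:est}--\ref{pf:sched}.\end{proof}

These lemmas explain the square root. While counter $k$ is a constant fraction of the way through its cycle, it limits the accuracy to about $\sqrt{E_k}$. The levels thus fall quickly from $E_k$ to about $\sqrt{E_k}$ and then wait for that counter to become exact, which takes one pass.

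\begin{proposition}\label{prop}
With probability at least $1-n^{-2}$, the output of Algorithm \ref{alg:main} satisfies $r^\top x\ge R^*-C_5\Delta$ and $Ax\le b+C_5\Delta\mathbf 1$, where $C_5$ is an absolute constant.
\end{proposition}
\begin{proof}See Section \ref{pf:prop}.\end{proof}

Tightening the capacities removes the violation, and the scale of the rewards can be learned during the first pass. This gives the main result.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds under Assumption \ref{ass}. Let $1\le K\le\ell$ and
\[
\epsilon_K=\Big(\frac{C\,m^2\ell^5}{B}\Big)^{1-2^{-K}} .
\]
\begin{itemize}
\item[(a)] Given a positive number $U\ge R^*$ with $O(L+\log n)$ digits, a $K$-pass algorithm writes $x\in\{0,1\}^n$ such that, with probability at least $1-n^{-2}$,
\[
Ax\le b\qquad\text{and}\qquad r^\top x\ge R^*-\epsilon_KU .
\]
\item[(b)] If $K\ge2$, a $K$-pass algorithm that is given no such number writes $x\in\{0,1\}^n$ such that, with probability at least $1-4n^{-2}$,
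\[
Ax\le b\qquad\text{and}\qquad r^\top x\ge(1-\epsilon_K)R^* .
\]
\end{itemize}
In both cases the memory and the time per column are polynomial in $m$, $L$ and $\log n$.
\end{theorem}
\begin{proof}See Section \ref{pf:upper}.\end{proof}

By part (b), capacity $B\ge Cm^2\ell^5\epsilon^{-1-1/(2^K-1)}$ suffices for a $(1-\epsilon)$-optimal solution. The regime of \cite{LSY} follows from part (a) with $U=\bar rn$ and $B=\underline dn$.

\begin{corollary}\label{cor}
Suppose in addition that $|r_j|\le\bar r$ and $b_i\ge\underline dn$ for known positive constants $\bar r,\underline d$. Then, with probability at least $1-n^{-2}$, $K$ passes give a feasible binary solution with regret
\[
O\Big((m^2\log^5n)^{1-2^{-K}}\,n^{2^{-K}}\Big).
\]
For $K=\lceil\log_2\log_2n\rceil$ this is $O(m^2\log^5n)$.
\end{corollary}

\section{Lower Bound}

The exponent in Theorem \ref{thm:upper} cannot be improved, even for the multi-secretary problem and with unlimited computation.

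\begin{theorem}\label{thm:lower}
Let $K,M\ge1$, let $n$ be even, and put $\Psi=(CK^4M)^{3K}$ for a suitable absolute constant $C$. Consider instances with $m=1$, $a_j=1$, $b=n/2$, and rewards in $[0,1]$ having $O(\log n)$ digits. Fix any randomized $K$-pass algorithm with memory $M$.
\begin{itemize}
\item[(a)] If $n^{2^{-K}}\ge\Psi$, there is an instance on which, in random order, with probability at least $0.4$,
\[
R^*-r^\top x+v(x)\ge n^{2^{-K}}/\Psi .
\]
\item[(b)] If $n\ge\Psi$, there are an instance and a fixed order on which $R^*-r^\top x+v(x)\ge n/\Psi$ with probability at least $0.4$.
\end{itemize}
\end{theorem}
\begin{proof}See Section \ref{pf:lower}.\end{proof}

For fixed $K$ and $M=n^{o(1)}$ we have $\Psi=n^{o(1)}$, so part (a) matches Corollary \ref{cor}. On these instances $R^*\le B=n/2$. The relative loss is therefore at least $B^{-(1-2^{-K})-o(1)}$, which matches Theorem \ref{thm:upper}(b).

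Now let $M$ be polylogarithmic and $K\le\log_2\log_2n-3\log_2\log_2\log_2n$. Then $\log\Psi=O((\log\log n)^2)$, while $\log_2n^{2^{-K}}\ge(\log_2\log_2n)^3$. Hence polylogarithmic regret requires $(1-o(1))\log_2\log n$ passes.

\section{Multi-dimensional Integer Linear Program}

In assignment and advertising problems, request $j$ has several alternatives $(r_{jk},a_{jk})$, of which at most one may be chosen:
\[
\max\ \sum_{j,k}r_{jk}x_{jk}\quad\text{s.t.}\quad\sum_{j,k}a_{jk}x_{jk}\le b,\qquad\sum_kx_{jk}\le1\ \ \forall j,\qquad x_{jk}\in\{0,1\}.
\]
A request is read together with all its alternatives. The majority vote is the only step above that needs binary choices. We replace it by the best response to a single random price, at some cost in the success probability.

\begin{theorem}\label{thm:multi}
Suppose the requests satisfy Assumption \ref{ass}, and let $\zeta\in(0,1)$. Then Theorem \ref{thm:upper} holds for the multi-dimensional problem with
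\[
\epsilon_K=\Big(\frac{C\,m^2\ell^6}{\zeta B}\Big)^{1-2^{-K}}
\]
and with the success probabilities reduced by $\zeta$. The number of alternatives affects only the running time, and does so linearly.
\end{theorem}
\begin{proof}See Section \ref{pf:multi}.\end{proof}

\section{Algorithm Discussion}

\subsection{Dependence on the Number of Constraints}

Our bounds are tight in the exponents of $n$ and $\epsilon$. We do not claim that the factor $m^2$ is tight. One factor $m$ comes from uniform concentration over prices, and the other from extending a bound at a centroid to a whole convex body. For packing LPs, the one-pass requirement $O(\epsilon^{-2}\log m)$ remains the smaller one unless $1/\epsilon$ exceeds a polynomial in $m\log n$.

\subsection{Cost per Column}

Unlike the method of \cite{LSY}, Algorithm \ref{alg:run} stores an $m\times m$ matrix and solves a quadratic program at each step. The matrix lets it adapt to long and thin level sets of the dual objective. Whether a matrix-free method with $\widetilde O(m)$ memory can attain the same exponents is open.

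\begin{thebibliography}{99}\small
\bibitem{AD} S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. SODA, 2015.
\bibitem{AWY} S. Agrawal, Z. Wang and Y. Ye. A dynamic near-optimal algorithm for online linear programming. \emph{Operations Research}, 2014.
\bibitem{AKZ} S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.
\bibitem{BKS} S. Bhattacharya, P. Kiss and T. Saranurak. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. arXiv:2207.07519.
\bibitem{CCM} A. Chakrabarti, G. Cormode and A. McGregor. Robust lower bounds for communication and stream computation. STOC, 2008.
\bibitem{CJP} A. Chakrabarti, T. S. Jayram and M. P\u{a}tra\c{s}cu. Tight lower bounds for selection in randomly ordered streams. SODA, 2008.
\bibitem{vEK} T. van Erven and W. Koolen. MetaGrad: multiple learning rates in online learning. NIPS, 2016.
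\bibitem{GGSY} W. Gao, D. Ge, C. Sun and Y. Ye. Solving linear programs with fast online learning algorithms. arXiv:2107.03570.
\bibitem{GuM} S. Guha and A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. \emph{SIAM J. Computing}, 2009.
\bibitem{GM} A. Gupta and M. Molinaro. How the experts algorithm can help solve LPs online. arXiv:1407.5298.
\bibitem{HAK} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem{JK} S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. \emph{Mathematics of Operations Research}, 2012.
\bibitem{JZ} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.
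\bibitem{KRTV} T. Kesselheim, K. Radke, A. T\"onnis and B. V\"ocking. Primal beats dual on online packing LPs in the random-order model. STOC, 2014.
\bibitem{Kle} R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. SODA, 2005.
\bibitem{KTK} M. Kozlov, S. Tarasov and L. Khachiyan. Polynomial solvability of convex quadratic programming. \emph{Soviet Mathematics Doklady}, 1979.
\bibitem{LZ} M. Li and J. Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.
\bibitem{LSY} X. Li, C. Sun and Y. Ye. Simple and fast algorithm for binary integer and online linear programming. arXiv:2003.02513.
\bibitem{LY} X. Li and Y. Ye. Online linear programming: dual convergence, new algorithms, and regret bounds. \emph{Operations Research}, 2022.
\bibitem{Lyu} J. Lyu. Resource-adaptive stochastic gradient descent for online linear programming without re-solving. arXiv:2609.28263.
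\bibitem{MV} A. McGregor and P. Valiant. The shifting sands algorithm. SODA, 2012.
\bibitem{MP} J. I. Munro and M. Paterson. Selection and sorting with limited storage. \emph{Theoretical Computer Science}, 1980.
\bibitem{SARAH} L. Nguyen, J. Liu, K. Scheinberg and M. Tak\'a\v{c}. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
\end{thebibliography}

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A\arabic{subsection}}

The constants are chosen in the order $C_1,C_0,C_2,C_3,C_4,C_5$. None of them depends on $\kappa$. We use freely that $m^2\le\Gamma\le n$, which also makes $n$ larger than any given absolute constant.

\subsection{Proof of Lemma \ref{lem:conc}}\label{pf:conc}

Bernstein's inequality holds for sampling without replacement \cite[Theorem 4]{Hoe}. Thus a sum of $l$ draws from numbers in $[0,26]$ with mean $h$ is within $C(\sqrt{zlh}+z)$ of $lh$, except with probability $2e^{-z}$. The undrawn numbers have the opposite deviation, so $l$ may be replaced by $\min\{l,n-l\}$ in this bound.

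There are at most $e^{C\Lambda}$ triples consisting of a rule in $\mathcal Y$, a grid price and a window modulo $n$. A union bound, with $z$ a large multiple of $\Lambda$, proves (i) for grid prices. Rounding $p$ to the grid changes each $h^y_j(p)$ by at most $6mn^{-4}$, so (i) holds on all of $\Pp$.

For (ii), fix the window, $y$, $G$, $\theta$ and the choice of $\xi_t$ in advance. There are again at most $e^{C\Lambda}$ possibilities. The columns of the window are drawn without replacement, and $p_t$ depends only on the earlier columns of the window. Let $\mu_t$ be the mean of $\xi_t$ given those columns. Since $0\le\xi_t\le26$ and $\theta\le1/26$, the conditional mean of $e^{\pm\theta(\xi_t-\mu_t)}$ is at most $e^{26\theta^2\mu_t}$. Markov's inequality for the resulting supermartingales and a union bound give, for all possibilities at once,
\[
\Big|\sum_t(\xi_t-\mu_t)\Big|\le26\theta\sum_t\mu_t+C\Lambda/\theta .
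\]
Now $\mu_t$ is an average over the at least $n/2$ columns not yet drawn. Applying (i) to the columns already drawn gives
\[
|\mu_t-\bar\xi_t|\le\frac Cn\Big(\sqrt{\Lambda n\bar\xi_t}+\Lambda\Big)\le C\Big(\theta\bar\xi_t+\frac\Lambda{\theta n}\Big).
\]
Summing over $t$ proves (ii). \qed

\subsection{Proof of Lemma \ref{lem:run}}\label{pf:run}

We have $\theta\kappa\le1/C_0$. Define
\[
F_t=h^y_t-h^y+\phi+\psi,\qquad \sigma_t=o_t-y_t+\Lg^y+\psi-f^*=F_t-h^{p_t}_t .
\]
Then $\sigma_t$ is affine with gradient $g_t$, $\sigma_t\le F_t$, and $\sigma_t(p_t)=F_t(p_t)$. Since $\delta\le1$, both functions are bounded on $\Pp$ by an absolute constant. In particular $\|g_t\|_\infty\le C$. Put
\[
\rho_t(u)=g_t^\top(p_t-u),\quad V=\sum_tF_t(p_t),\quad\Phi=\sum_t\phi(p_t),\quad Q(u)=\theta\sum_t\rho_t(u)^2,\quad\beta_u=\beta+\theta\kappa s\phi(u).
\]
Note that $\rho_t(u)=F_t(p_t)-\sigma_t(u)$, so $\sum_t\rho_t(u)=V-S(u)$.

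\textbf{Step 1: the Newton inequality.} Let $u\in\Pp$. Projection does not increase the $H_t$-distance to $u$. Rounding changes its square by at most $C\|H_t\|\sqrt m\,n^{-4}\le C/n$. Hence
\[
\|p_{t+1}-u\|_{H_t}^2\le\|p_t-u\|_{H_{t-1}}^2+\rho_t(u)^2-\frac2\theta\rho_t(u)+\frac1{\theta^2}g_t^\top H_t^{-1}g_t+\frac Cn .
\]
Also $g_t^\top H_t^{-1}g_t=1-\det H_{t-1}/\det H_t$, so these terms sum to at most $\log\det H_s\le Cm\ell$. Summing over $t$ gives
\begin{equation}\label{ons}
V-S(u)\le Q(u)+C\Lambda/\theta .
\end{equation}

\textbf{Step 2: concentration.} Lemma \ref{lem:conc} and the anchor property give
\[
\Big|\sum_t\big(h^y_t(u)-h^y(u)\big)\Big|\le C\beta_u,\qquad
\Big|\sum_t\big(h^y_t(p_t)-h^y(p_t)\big)\Big|\le C(\theta\kappa\Phi+\beta).
\]
Using $\psi\ge-\phi/4-\delta$, we obtain
\begin{equation}\label{FV}
\sum_tF_t(u)\le s\big(\phi(u)+\psi(u)\big)+C\beta_u,\qquad V\ge\tfrac34\Phi-s\delta-C(\theta\kappa\Phi+\beta).
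\end{equation}
Since $|F_t|\le h^y_t+C(\kappa\phi+\kappa\lambda+\delta)$, we also obtain
\begin{equation}\label{absF}
\theta\sum_t|F_t(u)|\le C\beta_u,\qquad\theta\sum_t|F_t(p_t)|\le C(\theta\kappa\Phi+\beta).
\end{equation}

\textbf{Step 3: the quadratic term.} Boundedness gives $\rho_t(u)^2\le C(|F_t(p_t)|+|\sigma_t(u)|)$. From $\sigma_t\le F_t$ we get $|\sigma_t(u)|\le2|F_t(u)|-\sigma_t(u)$. By \eqref{ons},
\[
-\sum_t\sigma_t(u)=-S(u)\le\sum_t|F_t(p_t)|+Q(u)+C\Lambda/\theta .
\]
Together with \eqref{absF}, this yields $Q(u)\le C(\theta\kappa\Phi+\beta_u)+C\theta Q(u)$. For large $C_0$ the last term can be absorbed, so
\begin{equation}\label{Q}
Q(u)\le C(\theta\kappa\Phi+\beta_u).
\end{equation}

\textbf{Step 4: reflection.} Let $u'=(3p^*-u)/2$. It lies in $\Pp$ because $\|p^*\|_1\le1$. Since $\rho_t(u')=(3\rho_t(p^*)-\rho_t(u))/2$, we have $Q(u')\le C(Q(p^*)+Q(u))$. Thus $Q(u')$ is also at most $C(\theta\kappa\Phi+\beta_u)$, although $\phi(u')$ may be much larger than $\phi(u)$. By \eqref{ons}, \eqref{FV} and \eqref{Q}, for large $C_0$,
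\[
\min\{S(u),S(u')\}\ge\big(\tfrac34-C\theta\kappa\big)\Phi-s\delta-C\beta_u\ge-s\delta-C\beta_u .
\]
Moreover $S(p^*)\le\sum_tF_t(p^*)\le s\delta+C\beta$ by \eqref{FV}. Therefore
\[
S(u)=3S(p^*)-2S(u')\le5(s\delta+C\beta_u).
\]
This proves (a). Part (b) follows from $\sum_th^{p_t}_t(u)=\sum_tF_t(u)-S(u)$, using \eqref{FV}, the upper bound on $\psi$ and the lower bound on $S(u)$. Increasing $C_0$ does not affect the constants obtained, so we may take $C_0\ge32C_1$. \qed

\subsection{Proof of Lemma \ref{lem:est}}\label{pf:est}

Consider the $k$-th term of \eqref{est}. Write $l=l_k$ and $l'=\min\{l,n-l\}$. The hypothesis gives $(n-l)/l\le E^2/E_k\le E$. Since $l'\le2l(n-l)/n$ and $\lambda_k=\Gamma E_k/n$,
\[
\frac{l'\lambda_k}{l^2}\le\frac{2\Gamma E^2}{n^2},\qquad\frac{l'}{l^2}\le\frac1l\le\frac{2E}n .
\]
We have $y^k_t-y^{k-1}_t=h^{y^{k-1}}_t-h^{y^k}_t$, and both mean defects are at most $\kappa(\phi+2\lambda_k)$. By Lemma \ref{lem:conc}(i), the $k$-th term differs from $\Lg^{y^k}-\Lg^{y^{k-1}}$ by at most
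\[
C\Big(\sqrt{\Lambda\kappa\phi\frac En}+\sqrt{\Lambda\kappa\Gamma}\,\frac En+\Lambda\frac En\Big)
\le\frac\phi{32\ell}+C\big(\ell\Lambda\kappa+\sqrt{\Lambda\kappa\Gamma}\big)\frac En .
\]
There are at most $\ell$ terms, and $C\ell(\ell\Lambda\kappa+\sqrt{\Lambda\kappa\Gamma})\le\Gamma$ when $C_3$ is large. We also take $C_3\ge2C_0$, so that
\begin{equation}\label{Gam}
\Gamma\ge2\ell^2\Lambda/\theta_0 .
\end{equation}
\qed

\subsection{Proof of Lemma \ref{lem:anchor}}\label{pf:anchor}

We first show that a bound at the centroid extends to all prices. For any rule $y$ and any $\gamma\ge0$,
\begin{equation}\label{cent}
h^y(c_i)\le\gamma\lambda_i\quad\Longrightarrow\quad h^y\le(m+2)(\gamma+1)(\phi+\lambda_i)\ \text{ on }\Pp .
\end{equation}
Let $\mathcal K=\{p\in\Pp:\phi(p)\le\lambda_i\}$. The function $\chi=f^*+\lambda_i-\Lg^y=\lambda_i-\phi+h^y$ is affine and nonnegative on $\mathcal K$, and $\chi(c_i)\le(\gamma+1)\lambda_i$. The classical Minkowski--Radon theorem says that $c_i-(q-c_i)/m\in\mathcal K$ for every $q\in\mathcal K$. Hence $\chi\le(m+1)\chi(c_i)$ on $\mathcal K$.

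For $p\in\Pp$, let $\omega=\lambda_i/(\phi(p)+\lambda_i)$. By convexity, $q=(1-\omega)p^*+\omega p$ lies in $\mathcal K$. Thus $\omega\chi(p)\le\chi(q)\le(m+1)(\gamma+1)\lambda_i$. Since $h^y\le\chi+\phi$, this proves \eqref{cent}.

We now use induction on $i$. The zero rule has defect $\phi(p)+f^*-d^\top p\le\phi(p)+4B/n$, so it is an anchor of level $\lambda_0$.

Suppose the claim holds up to $i-1$. By \eqref{sched} and Lemma \ref{lem:est} with $E=E_i$, the error $\psi=\widehat\Lg^{\,i-1}_{t_i}-\Lg^{y^{i-1}}$ is $(1/4,\lambda_i)$-small. Stage $i$ has length $s$ with $s\lambda_i\ge\Gamma\ge\Lambda/\theta_0$. So Lemma \ref{lem:run} applies with $\lambda=2\lambda_i$, $\delta=\lambda_i$ and $\beta\le4s\lambda_i$. Its part (b) at $u=c_i$, followed by Lemma \ref{lem:conc}(ii), gives
\begin{equation}\label{avg}
\frac1s\sum_th^{p_t}(c_i)\le C_2\lambda_i
\end{equation}
for an absolute constant $C_2$.

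Call a sampled price $q$ \emph{good} if $h^q(c_i)\le10C_2\lambda_i$. Each sample is good with probability at least $0.9$. By Hoeffding's inequality, at least $3J/4$ samples are good, except with probability $e^{-0.045J}\le n^{-6}$.

The defect of an option at $p$ is a sum over the bits in which it differs from the best response to $p$. The bit $x$ contributes $|r_j-a_j^\top p|$, and the bit $w_k$ contributes $2|p_k|$. If the majority differs in some bit, then so do at least $J/4$ good samples. Hence, by \eqref{cent},
\[
h^{y^i}\le\frac4J\sum_{q\text{ good}}h^q\le4(m+2)(10C_2+1)(\phi+\lambda_i)=\kappa(\phi+\lambda_i).
\]
A union bound over at most $\ell$ stages completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:sched}}\label{pf:sched}

We may assume $i^*\ge1$, which forces $K\ge2$. Put $\omega=E_{i^*}/E_k\le1$ and $\bar q=14\ell/\omega$. The definition of $i^*$ gives
\begin{equation}\label{Ek}
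E_k\ge\bar q\,E_0^{2^{1-K}}\ge\bar q .
\end{equation}
Following the maximizers in \eqref{sched} gives a chain $1=k_0<\dots<k_N=k$ with $N\le\ell$. Let $q_\nu=E_{k_\nu}^2/E_{k_{\nu-1}}$. Since every $E_i\le n$,
\[
\frac{\tau_k}n\le\sum_{\nu=1}^N\frac1{1+q_\nu}+\sum_{i\le k}\Big(\frac1{E_i}+\frac2n\Big)\le\sum_{\nu=1}^N\frac1{1+q_\nu}+\frac6{E_k}.
\]
A step with $q_\nu<\bar q$ takes the current value $E$ to less than $\sqrt{\bar qE}$, and the other steps also decrease it. After $K-1$ such steps we would have $E_k<\bar q\,E_0^{2^{1-K}}$, contrary to \eqref{Ek}. So there are at most $K-2$ of them, and
\[
\tau_k/n\le K-2+(\ell+6)/\bar q\le K-2+\omega/2 .
\]
Finally $1-\omega/2\ge1/(1+\omega)=E_k/(E_k+E_{i^*})\ge1/2$. \qed

\subsection{Proof of Proposition \ref{prop}}\label{pf:prop}

We work on the events of Lemmas \ref{lem:conc} and \ref{lem:anchor}. By Lemma \ref{lem:sched}, Lemma \ref{lem:est} applies at time $(K-1)n$ with $E=\sqrt{E_{i^*}}$. Thus the error $\psi_1=\widehat\Lg^{\,i^*}_{(K-1)n}-\Lg^y$ satisfies $|\psi_1|\le\phi/32+\Delta/n$. Lemma \ref{lem:sched} also shows that all counters are complete after $\lfloor n/2\rfloor$ further columns. The vectors $G$ of the later blocks can therefore be computed.

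By \eqref{Delta} and \eqref{Gam},
\[
\theta_1\kappa n\lambda_{i^*}\le\Delta/\ell,\qquad\Lambda/\theta_1\le\Delta/\ell,\qquad C_1\theta_1\kappa\le\frac1{32\ell}.
\]
Define $D_1=(1+3C_1)\Delta$ and $D_k=(1+1/\ell)D_{k-1}+2C_1\Delta/\ell$. With $C_4=3(1+5C_1)$, we have $D_k\le C_4\Delta$ for $k\le\ell$. We claim that, for every executed block,
\begin{equation}\label{inv}
Z_k\text{ is }(s_k/16,\,D_k)\text{-small}.
\end{equation}

For $k=1$, apply Lemma \ref{lem:run}(a) with $\psi=\psi_1$, $\delta=\Delta/n$ and $\beta\le3\Delta$. It shows that $S$ is $(s_1/32,\ \Delta/2+3C_1\Delta)$-small. The function $-s_1\psi_1$ is $(s_1/32,\Delta/2)$-small, and $Z_1=S-s_1\psi_1$.

For $k\ge2$, take $\psi=Z_{k-1}/s_k$. Since $s_{k-1}\le3s_k$ and $s_k\ge C_4\Delta$, this function is $(1/4,\delta)$-small with $\delta=D_{k-1}/s_k\le1$. Here $S=Z_k$ and $\beta\le\theta_1D_{k-1}+2\Delta/\ell$. Lemma \ref{lem:run}(a) now gives \eqref{inv}.

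By the stopping rule, the last block has length $O(\Delta)$, and $O(\Delta+\ell)=O(\Delta)$ columns follow it. If there is no block, then $n=O(\Delta)$. Since $\phi$ and all summands are bounded on $\Pp$, the surplus of the entire last pass satisfies
\[
Z(p):=\sum_t\big(o_t(p)-y_t(p)+\Lg^y(p)-f^*\big)\ge-C_5\Delta\qquad\text{for all }p\in\Pp .
\]
Over a full pass the anchor cancels, leaving
\[
Z(p)=r^\top x-R^*+p^\top\Big(b-Ax-2\sum_tw_t\Big).
\]
Taking $p=0$ bounds the regret. Next, $Z(p^*)\le0$ because $o_t\le f_t$. For each unit vector $e_i$ we have $p^*+e_i\in\Pp$, so
\[
(b-Ax)_i\ge Z(p^*+e_i)-Z(p^*)\ge-C_5\Delta .
\]
\qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

If $B\ge n$, accepting exactly the positive rewards is optimal. If $B$ is below a large constant times $\ell\Gamma$, then $\epsilon_K\ge1$ for a suitable $C$, and $x=0$ suffices. Assume that neither case occurs. With $\bar\Delta$ from \eqref{Delta}, we have $\bar\Delta\le\sqrt{28\ell\Gamma B}$. We can thus pick an integer $B'\ge B/2$ with $C_5\bar\Delta\le B-B'\le2C_5\bar\Delta$.

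\textbf{Part (a).} Multiply row $i$ by $B/b_i$ and the rewards by $B/(2U)$. The scaled LP has value $R^*\le B/2$ and an optimal price of $\ell_1$-norm at most $1$.

Clip the rewards to $[-4,4]$, and call the new value $R^c$. Clipping does not increase the dual objective at that price, so $R^c\le B/2$. Also
\[
R^*\le R^c+X,\qquad X=\sum_j(r_j-4)^+ .
\]
Now round the rewards down and the entries of $A$ up to multiples of $1/n$, and use capacity $B'$. The value $R'$ of this instance is at most $R^c\le B'$, so \eqref{norm} holds. Multiplying an optimal solution of the clipped LP by $(B'-1)/B$ makes it feasible for the new one. Hence $R'\ge R^c-C\bar\Delta$.

Run Algorithm \ref{alg:main} on this instance. By Proposition \ref{prop}, its consumption is at most $B'+C_5\bar\Delta\le B$ in each row, so $x$ is feasible for the original problem. Every decision is a best response to a price in $\Pp$. Thus all columns with $r_j\ge4$ are accepted, and all those with $r_j\le-4$ are rejected. Consequently
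\[
r^\top x\ge R'-C_5\bar\Delta+X\ge R^*-C\bar\Delta .
\]
In the original units, the regret is at most $CU\sqrt\ell\,(\Gamma/B)^{1-2^{-K}}$. Since $1-2^{-K}\ge1/2$, the factor $C\sqrt\ell$ can be moved inside the power. This gives the bound $\epsilon_KU$.

\textbf{Part (b).} Any single column is feasible, so either $R^*=0$ or $2^{-L}\le R^*\le n2^L$. Use as guesses for $U$ the powers of two in $[2^{-L},4n2^L]$. For each guess, start the $K$-pass algorithm of part (a). During the first pass, also simulate its one-pass version without writing, and record the total reward and consumption.

Let $\widehat R$ be the best reward among the feasible simulated solutions and the solution $0$. If $\widehat R=0$, output $0$. Otherwise keep only the least guess that is at least $2\widehat R$.

If $R^*>0$, one guess lies in $[R^*,2R^*)$. By part (a) and our lower bound on $B$, its simulation gives $\widehat R\ge R^*/2$, except with probability $n^{-2}$. The retained guess then lies in $[R^*,4R^*]$. At most three guesses do so, and part (a) holds for all of them except with probability $3n^{-2}$. The factor $4$ is absorbed into the constant in $\epsilon_K$.

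\textbf{Resources.} There are $O(L+\log n)$ copies. Each stores $O(\ell J)$ grid prices, $O(\ell)$ counters in $\R^m$, and one $m\times m$ matrix. All these numbers have polynomial bit length, whether or not the guess is correct. Each projection is a rational convex quadratic program with $O(m)$ variables and constraints, which is solvable in polynomial time \cite{KTK}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

We use a standard tree pointer jumping problem (cf.\ \cite{CCM}) and include a proof of the version we need. Take a complete $W$-ary tree of depth $k$. Each internal node points to a uniform child and each leaf holds a uniform bit, all independently. The \emph{target} is the leaf reached from the root by following pointers. Player $P_j$ holds the data $X_j$ of the nodes at depth $j$. In each of $k$ rounds, $P_k,P_{k-1},\dots,P_0$ write on a blackboard in this order.

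\begin{lemma}\label{lem:tpj}
Suppose the messages have fixed lengths totalling at most $c$ bits. A referee who sees the blackboard and all pointers guesses the target's bit with probability at most $1/2+k\sqrt{c/W}$.
\end{lemma}

\begin{proof}
Fix all randomness of the protocol. Let $\Pi_j$ be the transcript of the first $j$ rounds, and let $\nu_j$ be the node at depth $j$ on the path to the target. Consider the law of the data in the subtree of $\nu_j$ given $(\Pi_j,X_{<j})$. Let $\delta_j$ be its expected total variation distance from uniform. Then $\delta_0=0$, and the referee succeeds with probability at most $1/2+\delta_k$.

Given any prefix of the transcript, $X_0,\dots,X_k$ are independent, and a message changes only the conditional law of its sender's input. Let $\Pi'$ consist of $\Pi_j$ and the next messages of $P_k,\dots,P_{j+1}$. The law of $X_j$ given $\Pi'$ is then its law given $\Pi_j$. The law of $X_{>j}$ given $\Pi_{j+1}$ is its law given $\Pi'$.

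Let $z_i\in[0,1]$ be the distance from uniform of the subtree of the $i$-th child of $\nu_j$, given $(\Pi',X_{<j})$. It follows that
\[
\delta_{j+1}=\E\sum_i\mathbb P(\nu_j\text{ points to }i\mid\Pi_j,X_{<j})\,z_i\le\delta_j+\frac1W\sum_i\E z_i .
\]
Given $X_{<j}$, the $W$ subtrees are independent, so their mutual informations with $\Pi'$ sum to at most $c$. By Pinsker's and Jensen's inequalities, the last term is at most $\sqrt{c/W}$.
\end{proof}

\textbf{The instance.} Let $k=K-1$. Choose the least $W\ge10^4K^4M$ for which $W+2$ is a power of two. Let $D=C'K^2W^K$ with $C'$ a large constant. Put $n_0=n$, and let $n_{j+1}$ be the largest even integer not exceeding $\sqrt{n_j}/D$. The hypothesis of (a) ensures that each rounding loses at most a factor of two, and that
\[
n_K\ge n^{2^{-K}}/(4D^2)\ge40(K+1).
\]

Give the root the interval $[0,1]$. Split the interval of each internal node into $W+2$ equal parts, and give the middle $W$ parts to its children in order. A leaf interval has length $\gamma=(W+2)^{-k}$. Each node has a \emph{low pile} and a \emph{high pile} of columns, whose rewards are the left and right endpoints of its interval.
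\begin{itemize}
\item An internal node at depth $j$ that points to child $i$ has a low pile of size $n_j/2-(i-\frac12)n_{j+1}$ and a high pile of size $n_j/2-(W-i+\frac12)n_{j+1}$.
\item A leaf also has $n_K$ \emph{middle columns}, whose reward is the midpoint of its interval. If its bit is $0$, its low and high piles have sizes $n_k/2-n_K$ and $n_k/2$. If its bit is $1$, these sizes are exchanged.
\end{itemize}
Each subtree at depth $j$ contains $n_j$ columns. Each pile at depth $j$ has size in $[n_j/2-Wn_{j+1},\,n_j/2]\subset[n_j/4,\,n_j/2]$.

By induction along the path, equally many columns of other nodes lie on the two sides of the target. If the target's bit is $0$, the right endpoint of its interval is an optimal price $p^*$, and its middle columns should be rejected. If the bit is $1$, the left endpoint is optimal, and they should be accepted. Since $p^*\in[0,1]$,
\begin{equation}\label{loss}
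R^*-r^\top x+v(x)\ge\sum_j\big((r_j-p^*)^+-x_j(r_j-p^*)\big)\ge\frac\gamma2\,N_{\rm wrong},
\end{equation}
where $N_{\rm wrong}$ counts the wrong decisions on the target's middle columns.

\textbf{Simulating a random order.} A uniform order arises by sorting independent uniform time stamps in $[0,1]$. Divide the time interval into $K+1$ segments of length $\eta=1/(K+1)$. The first is public, and the others belong to $P_k,\dots,P_0$ in this order.

The middle columns receive their stamps from public randomness. For a pile at depth $j$, only $P_j$ knows the size $N$. Public randomness creates $Y\sim\mathrm{Bin}(n_j/2,1-\eta)$ of its columns, with uniform stamps outside the segment of $P_j$. That player adds $(N-Y)^+$ columns with uniform stamps inside its own segment. Each player thus knows the contents of its segment, and everyone knows the first segment.

In a truly random order, $Y$ would have law $\mathrm{Bin}(N,1-\eta)$, and the rest of the construction would be the same. By unimodality, adding one trial moves a binomial law in total variation by at most its largest atom. Here that atom is at most $C\sqrt{K/n_j}$. Each pile therefore contributes a distance of at most $Wn_{j+1}\cdot C\sqrt{K/n_j}\le CW\sqrt K/D$. There are at most $2KW^{K-1}$ piles. For large $C'$, the simulated stream is within distance $0.01$ of a random order, for every input.

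\textbf{The reduction.} The players simulate the first $K-1$ passes by writing memory states on the blackboard. Player $P_k$ also processes the public segment, and the algorithm's random bits are public. This takes at most $K^2M$ bits. (If the simulated stream has the wrong length, any undefined step is completed arbitrarily.)

The referee knows the memory state at the start of all $K$ passes. It can therefore compute all final decisions in the public segment. It guesses $1$ exactly when at least half of the target's middle columns in that segment are accepted.

By Lemma \ref{lem:tpj}, the guess is wrong with probability at least $0.49$. By Chernoff's bound, the segment contains at least $\eta n_K/2$ of these columns with probability at least $0.99$. Hence, in a truly random order, $N_{\rm wrong}\ge\eta n_K/4$ with probability at least $0.47$. This remains true for some fixed instance, by averaging. By \eqref{loss}, the loss is then at least
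\[
\gamma\eta n_K/8\ge n^{2^{-K}}/\Psi ,
\]
which proves (a).

For (b), let $n_{j+1}$ instead be the largest even integer not exceeding $n_j/(2W)$. The pile sizes are nonnegative, and $n_K\ge n/(4W)^K$. Put all middle columns in the public segment and every pile in its owner's segment. The same reduction gives a loss of at least $\gamma n_K/4\ge n/\Psi$ with probability at least $0.49$. \qed

\subsection{Proof of Theorem \ref{thm:multi}}\label{pf:multi}

The options of request $j$ are now $-2w^\top p$ and $r_{jk}-a_{jk}^\top p-2w^\top p$. A best response is a maximizing option, with ties broken in a fixed way. Let $\mathcal Y$ consist of the zero rule and the best responses to grid prices. The function $f$ again has minimum $R^*/n$. Lemmas \ref{lem:conc}, \ref{lem:run}, \ref{lem:est} and \ref{lem:sched}, and the deduction of Proposition \ref{prop} from them, use only that $f_j$ is the maximum of bounded affine options. They are unchanged.

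In stage $i$, let $y^i$ be the best response to one uniformly sampled price. By \eqref{avg} and Markov's inequality, $h^{y^i}(c_i)\le3\ell C_2\lambda_i/\zeta$, except with probability $\zeta/(3\ell)$. By \eqref{cent}, it is then an anchor of level $\lambda_i$ for
\[
\kappa=(m+2)\big(\lceil3\ell C_2/\zeta\rceil+1\big).
\]
This choice gives $\Gamma=O(m^2\ell^5/\zeta)$. Over all stages and the three relevant guesses of $U$, the added failure probability is at most $\zeta$.

It remains to adapt the clipping in Section \ref{pf:upper}. Put $X_j=(\max_kr_{jk}-4)^+$ and replace $r_{jk}$ by $\max\{r_{jk}-X_j,-4\}$. As before, $R^c\le R^*\le R^c+\sum_jX_j$. A best response to a price in $\Pp$ never chooses an alternative with clipped reward $-4$, and it never declines a request with $X_j>0$. The rest of that proof applies with $X=\sum_jX_j$. \qed

\end{document}
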